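# BRANCHING PROJECTION METHODS FOR SOLVING THE NONLINEAR SPLIT COMMON ZERO POINT PROBLEM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split common zero point problem with multiple output sets on a uniformly convex and smooth Banach space. The transfer mappings may be nonlinear and the maximal monotone operators may carry completely continuous perturbations, so the solution set need not be convex. We introduce branching versions of the hybrid and shrinking projection algorithms of Reich and Tuyen. Suppose that the output spaces are reflexive and that the transfer mappings are continuous and weakly sequentially continuous. Then the shrinking version converges strongly to the solution nearest to the initial point whenever that solution is unique. So does the hybrid version, if the transfer mappings are also uniformly continuous on bounded sets. Given a positive tolerance, the shrinking version converges strongly on every consistent problem, to a solution which is nearest up to that tolerance. Conversely, for a continuous transfer mapping which is not weakly sequentially continuous, no deterministic resolvent method has either guarantee for all data.

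**Key Words and Phrases:** Maximal monotone operator, metric projection, nonlinear transfer mapping, weak sequential continuity, zero point.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 49J53, 90C26.

## 1. Introduction

Let $E$ and $E_0,\dots,E_N$ be Banach spaces, let $A_i$ be a maximal monotone operator on $E_i$, and let $T_i:E\to E_i$ be given transfer mappings. The split common zero point problem with multiple output sets asks for a point $x$ such that $0\in A_i(T_ix)$ for every $i$. It contains the split feasibility problem of Censor and Elfving [7], its version with several output sets [21], and the split common null point problem [5].

In 2024 Reich and Tuyen [22, Theorems 3.2 and 3.4] solved this problem when $E$ is uniformly convex and smooth and the $T_i$ are *bounded and linear*. Their two cyclic algorithms descend from the hybrid method [2, 13, 25] and the shrinking method [27]. Both converge strongly to the solution nearest to the initial point $x_0$. Linearity is essential to their proofs, because it turns each resolvent evaluation into a half-space containing all the solutions. Recent developments, such as stochastic hybrid methods [17] and implicit split problems [6], also keep convex solution sets or linear transfer mappings.

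Much less is known for nonlinear transfer mappings. For the split feasibility problem in Euclidean spaces, Li et al. [16] assume that the proximity function is convex, while Gibali et al. [9] and Xu et al. [29] obtain local optima or stationary points. For nonlinear equations in Hilbert spaces, the Landweber iteration converges locally under the tangential cone condition [12]. Tikhonov regularization reaches nearest solutions of weakly closed equations [8], but requires global minimizers of nonconvex functionals. In global optimization, the methods of [3, 11] work with nonconvex cuts, and that of [15] finds approximately optimal points in Hilbert spaces under regularity conditions.

In this paper we determine how far linearity can be relaxed in the theorems of [22]. We also relax monotonicity, by treating the inclusions $0\in A_i(T_ix)+S_ix$ with completely continuous $S_i$. For $E$ as above, reflexive $E_i$ and continuous $T_i$, we prove the following.

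* If the $T_i$ are weakly sequentially continuous, then the nearest solution, whenever it is unique, is the strong limit of metric projections of $x_0$ onto finite intersections of half-spaces (Theorem 3.7). Two half-spaces per projection suffice if the $T_i$ are also uniformly continuous on bounded sets (Theorem 3.6). We assume no differentiability, no cone condition and no closeness of $x_0$ to a solution.
* Without uniqueness, the whole sequence can still be made to converge strongly to a solution which is nearest up to a prescribed $\tau>0$ (Theorem 3.7). This is impossible for $\tau=0$ (Proposition 3.12).
* If a transfer mapping is not weakly sequentially continuous, then no deterministic resolvent method offers either guarantee for all data (Theorem 3.11).

For linear $T_i$ and $S_i=0$ we recover the algorithms and theorems of [22]. In general, we cover each nonconvex cut by finitely many half-spaces and branch. Such covers always exist, and we give them explicitly when the nonlinearity is dominated by a compact linear operator. We make no claim about speed.

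Branching over a disjunction and selecting the best bound are classical [1, 14]. Our rule for $\tau>0$ applies the hysteresis idea of adaptive control [18] at every level of a tree. The negative results use a resisting oracle in the sense of [19].

Section 2 collects the tools we need, Section 3 contains the main results, and Section 4 presents two applications.

## 2. Preliminaries

All spaces are real. We write $\langle x,f\rangle$ for the value of a functional $f$ at $x$, and $\to$ and $\rightharpoonup$ for strong and weak convergence. The normalized duality mapping of a Banach space $F$ is
$$J_F(y)=\{f\in F^*:\ \langle y,f\rangle=\|y\|^2=\|f\|^2\}.$$
We put $d(x,C)=\inf_{p\in C}\|x-p\|$, with $\inf\emptyset=\infty$. A *half-space* is a set $\{p:\langle p,f\rangle\le c\}$, where $f=0$ is allowed.

A mapping $T$ is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Tx_n\rightharpoonup Tx$. It is *completely continuous* if $x_n\rightharpoonup x$ implies $Tx_n\to Tx$.

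Throughout, $E$ is uniformly convex and smooth. Hence $E$ is reflexive and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Moreover, if $\|x_n\|$, $\|y_n\|$ and $\|x_n+y_n\|/2$ have a common finite limit, then $\|x_n-y_n\|\to0$. The metric projection onto a nonempty, closed and convex set $C\subset E$ is denoted by $P_C$.

For a maximal monotone operator $A:F\rightrightarrows F^*$, let $\mathrm{Zer}(A)=A^{-1}(0)$. Its $\varepsilon$-enlargement [4] is
$$A^\varepsilon(z)=\{u\in F^*:\ \langle y-z,v-u\rangle\ge-\varepsilon\ \text{ for all } y\in F,\ v\in Ay\}\supset Az .$$

**Lemma 2.1.** ([10, Proposition 3.4, page 13]) *Let $C\subset E$ be closed and convex, and let $z\in C$. Then $z=P_Cx$ if and only if $\langle p-z,J_E(x-z)\rangle\le0$ for all $p\in C$.*

**Lemma 2.2.** (Rockafellar's surjectivity theorem; see [24, Section 29]) *Let $A$ be maximal monotone on a reflexive Banach space $F$. For all $y\in F$, $s\in F^*$ and $\lambda>0$, there exist $z\in F$ and $w\in J_F(y-z)$ such that $w/\lambda-s\in Az$.*

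When $F=E$ and $s=0$, the point $z$ is unique. It is the metric resolvent, which we denote by $\mathrm{Res}^A_\lambda y$. If $f$ is proper, lower semicontinuous and convex, then $\partial f$ is maximal monotone [23], and $\mathrm{Res}^{\partial f}_\lambda y$ is the unique minimizer of $f+\|\cdot-y\|^2/(2\lambda)$.

**Lemma 2.3.** (see [20, Chapter 2]) *The norm of a reflexive Banach space is Fréchet differentiable on a dense set.*

**Lemma 2.4.** (Stechkin [26]) *If $C\subset E$ is nonempty and closed, then the points which have exactly one nearest point in $C$ form a residual subset of $E$.*

The last lemma is a standard variant of a result of Tsukada [28].

**Lemma 2.5.** *Let $Q_0\supset Q_1\supset\cdots$ be closed and convex subsets of $E$ with $\sup_kd(x_0,Q_k)<\infty$. Then $Q=\bigcap_kQ_k\neq\emptyset$. If a sequence $\{p_j\}$ lies eventually in each $Q_k$ and $\limsup_j\|p_j-x_0\|\le d(x_0,Q)$, then $p_j\to P_Qx_0$. In particular, $P_{Q_k}x_0\to P_Qx_0$.*

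*Proof.* The bounded sequence $\{P_{Q_k}x_0\}$ has a weak cluster point, and this point lies in $Q$. Every weak cluster point $p$ of $\{p_j\}$ lies in $Q$ and satisfies $\|p-x_0\|\le d(x_0,Q)$. Thus $p_j\rightharpoonup P_Qx_0$ and $\|p_j-x_0\|\to d(x_0,Q)$. The Kadec–Klee property gives strong convergence. □

## 3. Main results

Let $\mathcal N=\{0,1,\dots,N\}$. For $i\in\mathcal N$, let $E_i$ be a Banach space, let $A_i:E_i\rightrightarrows E_i^*$ be maximal monotone, and let $T_i:E\to E_i$ and $S_i:E\to E_i^*$. Our problem is to find an element of
$$\Omega:=\{x\in E:\ 0\in A_i(T_ix)+S_ix\ \text{ for all } i\in\mathcal N\}.$$
Fix $x_0\in E$ and $R\in(0,\infty]$, and put
$$d^*=d(x_0,\Omega),\qquad \Pi=\{p\in\Omega:\|p-x_0\|=d^*\},\qquad B_R=\{p\in E:\|p-x_0\|\le R\}.$$
No bound on $d^*$ has to be known in advance (see Corollary 3.8).

Let $\mathrm{Ind}:\mathbb N\to\mathcal N$ be an index control mapping. This means that there is an $M$ such that $\mathrm{Ind}$ takes every value in $\mathcal N$ on any $M$ consecutive integers. Let $\mu_n>0$ and $\varepsilon_n\ge0$. Until the end of Subsection 3.2 we assume the following.

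(A1) Each $T_i$ is continuous and weakly sequentially continuous.

(A2) Each $S_i$ is completely continuous.

(C1) $\inf_n\mu_n>0$.

(C2) $\mu_n\varepsilon_n\to0$.

(C3) Either all the $S_i$ vanish or $\sup_n\mu_n<\infty$.

Both algorithms use the following procedure at iteration $n$.

---

**Cutting procedure.** A point $x_n\in B_R$ and an index $i=i_n$ are given.

**(a)** Put $y_n=T_ix_n$. Find $z_n\in E_i$ and $w_n\in J_{E_i}(y_n-z_n)$ such that
$$\frac{w_n}{\mu_n}-S_ix_n\in A_i^{\varepsilon_n}(z_n).\tag{3.1}$$

**(b)** Put $r_n=\|y_n-z_n\|$ and
$$C_n=\{p\in E:\ \langle T_ip-z_n,\ w_n+\mu_n(S_ip-S_ix_n)\rangle\le\mu_n\varepsilon_n\}.$$

**(c)** Choose a finite, possibly empty, family $\mathcal H_n$ of half-spaces such that:

(H1) $C_n\cap B_R\subset\bigcup_{H\in\mathcal H_n}H$;

(H2) if $r_n^2>4\mu_n\varepsilon_n$, then $d(x_n,H)\ge\psi(\min\{r_n,d(x_n,C_n)\})$ for all $H\in\mathcal H_n$.

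---

Here $\psi:[0,\infty)\to[0,\infty)$ is any nondecreasing function which is positive on $(0,\infty)$ and independent of $n$. It need not be known.

By Lemma 2.2, inclusion (3.1) is solvable if $E_i$ is reflexive. For nonreflexive $E_i$ we assume its solvability, as is done implicitly in [22]. The next proposition deals with part (c).

**Proposition 3.1.**

i) *If $C_n$ is a half-space, then $\mathcal H_n=\{C_n\}$ satisfies* (H1) *and* (H2) *with $\psi(t)=t/2$.*

ii) *If $R<\infty$, then a family satisfying* (H1) *and* (H2) *with $\psi(t)=t/2$ always exists.*

*Proof.* Part i) is clear. For ii), let $\delta=\min\{r_n,d(x_n,C_n)\}$. If $\delta=0$, take $\mathcal H_n=\{E\}$. Suppose that $\delta>0$. By (A1) and (A2), the set $C_n$ is weakly sequentially closed. Hence $C_n\cap B_R$ is weakly compact, by the Eberlein–Šmulian theorem. It is covered by the weakly open sets $\{p:\langle p-x_n,f\rangle>\delta/2\}$, where $\|f\|=1$. The closures of the members of a finite subcover form the required family. □

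This proof is not constructive. For a large class of mappings, however, the family can be written down.

**Proposition 3.2.** *Let $R<\infty$ and $\Lambda>0$. Suppose that there are a compact linear operator $K$ from $E$ into a Banach space and linear operators $D_i(x):E\to E_i$, all of norm at most $\Lambda$, such that*
$$\|T_ip-T_ix-D_i(x)(p-x)\|\le\|K(p-x)\|,\qquad \|S_ip-S_ix\|\le\|K(p-x)\|\tag{3.2}$$
*for all $p,x\in B_R$ and $i\in\mathcal N$. Let $\bar\mu=0$ if all the $S_i$ vanish, and $\bar\mu=\sup_n\mu_n$ otherwise. Put $\kappa(0)=0$ and*
$$\kappa(t)=\frac{t^2}{4\,(t+\bar\mu(t+4R\Lambda))},\qquad t>0.$$
*If $r_n^2\le4\mu_n\varepsilon_n$, let $\mathcal H_n=\{E\}$. Otherwise, choose a finite $\kappa(r_n)/(4R)$-net $f_1,\dots,f_m$ in the relatively compact set $\{K^*\phi:\|\phi\|\le1\}$, and let $\mathcal H_n$ consist of*
$$\{p:\langle D_i(x_n)(p-x_n),w_n\rangle\le-r_n^2/2\}\quad\text{and}\quad\{p:\langle p-x_n,f_j\rangle\ge\kappa(r_n)/2\},\ \ 1\le j\le m.$$
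*Then* (H1) *and* (H2) *hold with $\psi=\kappa/(2\Lambda)$.*

*Proof.* We may assume that $r_n^2>4\mu_n\varepsilon_n$. Let $p\in C_n\cap B_R$ and $h=p-x_n$. Then $\|h\|\le2R$ and $\|T_ip-z_n\|\le r_n+4R\Lambda$. Therefore
$$\frac{r_n^2}{4}>\mu_n\varepsilon_n\ge r_n^2+\langle D_i(x_n)h,w_n\rangle-\big(r_n+\bar\mu(r_n+4R\Lambda)\big)\|Kh\|.$$
If $\|Kh\|\le\kappa(r_n)$, this shows that $p$ lies in the first half-space. If not, then $\langle h,f_j\rangle\ge\|Kh\|-\kappa(r_n)/2\ge\kappa(r_n)/2$ for some $j$. This proves (H1).

The distance from $x_n$ to the first half-space is at least $r_n/(2\Lambda)$. Its distance to each of the others is at least $\kappa(r_n)/(2\Lambda)$. Since $\kappa$ is nondecreasing and $\kappa(t)\le t$, we obtain (H2). □

**Lemma 3.3.** *We have $\Omega\subset C_n$ for all $n$. Moreover, let $n_k\to\infty$ and let $\{x_{n_k}\}$ be bounded.*

i) *Suppose that $d(x_{n_k},H_k)\to0$ for some $H_k\in\mathcal H_{n_k}$. If $\{x_{n_k}\}$ converges strongly, or if all the $T_i$ are uniformly continuous on bounded sets, then $r_{n_k}\to0$.*

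ii) *If $i_{n_k}=i$ for all $k$, $x_{n_k}\rightharpoonup q$ and $r_{n_k}\to0$, then $0\in A_i(T_iq)+S_iq$.*

*Proof.* If $p\in\Omega$, then $-S_ip\in A_i(T_ip)$. Testing (3.1) against this pair gives $p\in C_n$.

i) For $p\in C_n$, put $\alpha=\|T_ip-T_ix_n\|$ and $\beta=\mu_n\|S_ip-S_ix_n\|$, where $i=i_n$. The definition of $C_n$ gives $r_n^2\le(\alpha+\beta)r_n+\alpha\beta+\mu_n\varepsilon_n$. Hence
$$r_n\le\alpha+\beta+\sqrt{\alpha\beta+\mu_n\varepsilon_n}.\tag{3.3}$$
Suppose that the assertion fails. Passing to a subsequence, we may assume that $r_{n_k}\ge c>0$, $i_{n_k}=i$ and $x_{n_k}\rightharpoonup x$. By (C2) and (H2), we have $d(x_{n_k},C_{n_k})\to0$. Choose $p_k\in C_{n_k}$ with $\|p_k-x_{n_k}\|\to0$, and let $\alpha_k,\beta_k$ be the corresponding numbers. Either hypothesis gives $\alpha_k\to0$. Since $p_k\rightharpoonup x$, conditions (A2) and (C3) give $\beta_k\to0$. This contradicts (3.3).

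ii) We have $z_{n_k}\rightharpoonup T_iq$, $\ w_{n_k}/\mu_{n_k}-S_ix_{n_k}\to-S_iq$ and $\varepsilon_{n_k}\to0$. Passing to the limit in (3.1), we get $\langle y-T_iq,v+S_iq\rangle\ge0$ whenever $v\in A_iy$. The maximality of $A_i$ yields $-S_iq\in A_i(T_iq)$. □

One cannot simply insert the nonconvex sets $C_n$ into the hybrid algorithm of [22], even if one is able to project onto them.

**Example 3.4.** Let $E=E_0=E_1=\mathbb R$, $T_0x=x$, $T_1x=x^2$, $S_i=0$ and $\varepsilon_n=0$. Let $A_0$ and $A_1$ be the normal cone operators of $(-\infty,0]$ and $[1,\infty)$. Then $\Omega=(-\infty,-1]$. For $x_0=1/2$ and $\mathrm{Ind}(0)=1$, we get $C_0=\{p:p^2\ge1\}$ and $x_1=1$. The next half-space in [22, Algorithm 1] is $Q_1=[1,\infty)$, which misses $\Omega$.

Our algorithms therefore build a rooted tree. Each node $v$ has a depth $|v|$, a closed and convex set $Q(v)$, a point $x(v)=P_{Q(v)}x_0$, and a value $\ell(v)=\|x(v)-x_0\|$. The root $o$ has $|o|=0$ and $Q(o)=E$. We write $v'\succeq v$ if $v'$ equals $v$ or descends from it.

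The list $\mathcal L_n$ consists of the nodes which have been created, but not yet selected, before iteration $n$. For any node $v$ created before iteration $n$, put
$$m_n(v)=\min\{\ell(v'):\ v'\in\mathcal L_n,\ v'\succeq v\},\qquad \min\emptyset=\infty .$$

### 3.1. Branching hybrid projection algorithm

---

**Algorithm 1.** Put $\mathcal L_0=\{o\}$. For $n=0,1,\dots$, do the following.

**Step 1.** If $\mathcal L_n=\emptyset$, stop. Otherwise, select $v_n\in\mathcal L_n$ of least value.

**Step 2.** Apply the cutting procedure to $x_n=x(v_n)$ and $i_n=\mathrm{Ind}(|v_n|)$.

**Step 3.** For each $H\in\mathcal H_n$ with $H\cap Q(v_n)\cap B_R\ne\emptyset$, create a child $v$ of $v_n$ with
$$x(v)=P_{H\cap Q(v_n)}x_0,\qquad Q(v)=\{p\in E:\langle p-x(v),J_E(x_0-x(v))\rangle\le0\}.$$

**Step 4.** Obtain $\mathcal L_{n+1}$ from $\mathcal L_n$ by replacing $v_n$ with its children.

---

By Lemma 2.1, the child in Step 3 satisfies
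$$x(v)=P_{H\cap Q(v_n)}x_0=P_{Q(v)}x_0,\qquad H\cap Q(v_n)\subset Q(v).\tag{3.4}$$
The next lemma uses only (3.4) and does not depend on the selection rule. It will therefore apply to Algorithm 2 as well.

**Lemma 3.5.**

i) *All the points $x(v)$ lie in $B_R$, and $m_n(v)$ is nondecreasing in $n$.*

ii) *If $p\in\Omega\cap B_R\cap Q(v)$, then $m_n(v)\le\|p-x_0\|$. In particular, if $\Omega\cap B_R\ne\emptyset$, then the algorithm never stops and $m_n(o)\le d^*$.*

iii) *We have $|v_n|\le n$. If the algorithm never stops, then $|v_n|\to\infty$.*

*Proof.* i) A child is created only if $H\cap Q(v_n)$ meets $B_R$. Its point lies in $Q(v_n)$, so its value is at least $\ell(v_n)$.

ii) We show by induction that $p\in Q(v')$ for some $v'\in\mathcal L_n$ with $v'\succeq v$. This holds when $v$ enters the list. If $v'$ is selected at iteration $n$, then Lemma 3.3 and (H1) give $H\in\mathcal H_n$ with $p\in H$. The corresponding child is created, and its set contains $p$ by (3.4). This completes the induction. Finally, $p\in Q(v')$ implies $\ell(v')\le\|p-x_0\|$.

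iii) The proper ancestors of $v_n$ were selected at distinct earlier iterations. There are finitely many nodes of each depth, and no node is selected twice. □

**Theorem 3.6.** *Assume* (A1), (A2) *and* (C1)–(C3), *and let each $T_i$ be uniformly continuous on bounded sets.*

i) *If $\Omega\cap B_R\ne\emptyset$, then $\Pi\neq\emptyset$ and Algorithm 1 generates an infinite sequence with $d(x_n,\Pi)\to0$. In particular, if $\Pi=\{x^\dagger\}$, then $x_n\to x^\dagger$.*

ii) *If $R<\infty$ and $\Omega\cap B_R=\emptyset$, then Algorithm 1 stops after finitely many iterations.*

*Proof.* In case i) the algorithm never stops, by Lemma 3.5. In case ii) we suppose that it never stops and seek a contradiction. In both cases $\|x_n-x_0\|=m_n(o)$ is nondecreasing and bounded, so it has a finite limit $l$.

For $n\ge1$, define $\pi(n)<n$ by requiring $v_{\pi(n)}$ to be the parent of $v_n$. For fixed $j$, the iterate $\pi^j(n)$ is defined for large $n$, and $\pi^j(n)\ge|v_n|-j\to\infty$. We now prove three claims.

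**Claim 1.** For each $j\ge1$, we have $\|x_n-x_{\pi^j(n)}\|\to0$ and $r_{\pi^j(n)}\to0$.

The points $x_n$ and $x_{\pi(n)}$ lie in the convex set $Q(v_{\pi(n)})$, and the second is the projection of $x_0$ onto it. Hence
$$\|x_{\pi(n)}-x_0\|\le\Big\|\frac{x_n+x_{\pi(n)}}2-x_0\Big\|\le l .$$
Uniform convexity gives $\|x_n-x_{\pi(n)}\|\to0$. Since $x_n$ belongs to a member of $\mathcal H_{\pi(n)}$, Lemma 3.3 i) gives $r_{\pi(n)}\to0$. The claim follows on applying these two relations to $n,\pi(n),\dots,\pi^{j-1}(n)$.

**Claim 2.** Every weak cluster point of $\{x_n\}$ lies in $\Omega\cap B_R$.

Let $x_{n_k}\rightharpoonup q$. Then $q\in B_R$. Fix $i\in\mathcal N$. For large $k$, there is $j_k\in\{1,\dots,M\}$ with $\mathrm{Ind}(|v_{n_k}|-j_k)=i$. Put $s_k=\pi^{j_k}(n_k)$. Then $s_k\to\infty$ and $i_{s_k}=i$. By Claim 1, we have $x_{s_k}\rightharpoonup q$ and $r_{s_k}\to0$. Lemma 3.3 ii) shows that $0\in A_i(T_iq)+S_iq$. As $i$ is arbitrary, $q\in\Omega$.

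The bounded sequence $\{x_n\}$ has a weak cluster point, so Claim 2 proves ii).

**Claim 3.** In case i), every subsequence of $\{x_n\}$ has a further subsequence which converges strongly to a point of $\Pi$.

Choose a further subsequence with $x_{n_k}\rightharpoonup q$. By Claim 2 and Lemma 3.5 ii),
$$d^*\le\|q-x_0\|\le\lim_k\|x_{n_k}-x_0\|\le d^*.$$
Thus $q\in\Pi$, and $x_{n_k}\to q$ by the Kadec–Klee property. This proves the claim, and with it i). □

### 3.2. Branching shrinking projection algorithm

The second algorithm keeps all the half-spaces along a branch. It also has a tolerance $\tau\ge0$, which discourages changes of branch.

---

**Algorithm 2.** Put $\mathcal L_0=\{o\}$. For $n=0,1,\dots$, do the following.

**Step 1.** If $\mathcal L_n=\emptyset$, stop. Otherwise, walk down from the root until a node of $\mathcal L_n$ is reached, and call that node $v_n$. At a node $v\notin\mathcal L_n$, move to the child $v'$ most recently taken from $v$ by an earlier walk, provided that such a child exists and
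$$m_n(v')\le m_n(v)+2^{-|v|-1}\tau .$$
Otherwise, move to a child $v'$ with $m_n(v')=m_n(v)$.

**Step 2.** Apply the cutting procedure to $x_n=x(v_n)$ and $i_n=\mathrm{Ind}(|v_n|)$.

**Step 3.** For each $H\in\mathcal H_n$ with $H\cap Q(v_n)\cap B_R\ne\emptyset$, create a child $v$ of $v_n$ with
$$Q(v)=H\cap Q(v_n),\qquad x(v)=P_{Q(v)}x_0 .$$

**Step 4.** Obtain $\mathcal L_{n+1}$ from $\mathcal L_n$ by replacing $v_n$ with its children.

---

**Theorem 3.7.** *Assume* (A1), (A2) *and* (C1)–(C3).

i) *If $\Omega\cap B_R\neq\emptyset$ and $\tau=0$, then $\Pi\ne\emptyset$ and Algorithm 2 generates an infinite sequence with $d(x_n,\Pi)\to0$. In particular, if $\Pi=\{x^\dagger\}$, then $x_n\to x^\dagger$.*

ii) *If $\Omega\cap B_R\neq\emptyset$ and $\tau>0$, then Algorithm 2 generates an infinite sequence which converges strongly to a point $q\in\Omega$ with $\|q-x_0\|\le d^*+\tau$.*

iii) *If $R<\infty$ and $\Omega\cap B_R=\emptyset$, then Algorithm 2 stops after finitely many iterations.*

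*Proof.* As before, we may suppose that the algorithm never stops. The argument consists of five claims.

**Claim 1.** The walk is well defined, $\{x_n\}$ is bounded, and
$$\|x_n-x_0\|\le m_n(v)+2^{-|v|}\tau\quad\text{whenever } v_n\succeq v.\tag{3.5}$$

If $v\notin\mathcal L_n$ and $m_n(v)<\infty$, then $m_n(v)$ is the least value of $m_n$ on the children of $v$. So the walk can continue, and $m_n$ stays finite along it. The current tree is finite, so the walk ends at some $v_n\in\mathcal L_n$, where $m_n(v_n)=\|x_n-x_0\|$. Adding the increments allowed in Step 1 gives (3.5). In cases i) and ii), taking $v=o$ yields
$$\|x_n-x_0\|\le d^*+\tau.\tag{3.6}$$
In case iii) we have $\|x_n-x_0\|\le R<\infty$.

A *branch* is an infinite sequence $o=b_0,b_1,\dots$ in which $b_{k+1}$ is a child of $b_k$. A subsequence $\{v_{s_j}\}$ *follows* this branch if, for each $k$, we have $v_{s_j}\succeq b_k$ for all large $j$.

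**Claim 2.** For every branch, the set $Q=\bigcap_kQ(b_k)$ is nonempty, and $q=P_Qx_0$ lies in $\Omega\cap B_R$.

Each $b_k$ has a child, so $b_k=v_{n_k}$ for some $n_k\ge k$. By Claim 1 and Lemma 2.5, we have $Q\neq\emptyset$ and $x_{n_k}\to q$. Hence $q\in B_R$. The point $x_{n_{k+1}}$ lies in a member of $\mathcal H_{n_k}$, so $r_{n_k}\to0$ by Lemma 3.3 i). The indices $i_{n_k}=\mathrm{Ind}(k)$ take every value infinitely often. Thus $q\in\Omega$ by Lemma 3.3 ii).

**Claim 3.** If $\{v_{s_j}\}$ follows a branch, then $\{x_{s_j}\}$ converges strongly to the point $q$ of Claim 2.

Fix $k$. Since $q\in\Omega\cap B_R\cap Q(b_k)$, Lemma 3.5 ii) and (3.5) show that, for large $j$,
$$x_{s_j}\in Q(b_k),\qquad \|x_{s_j}-x_0\|\le\|q-x_0\|+2^{-k}\tau .$$
As $k$ is arbitrary, Lemma 2.5 applies.

**Claim 4.** Every subsequence of $\{v_n\}$ has a further subsequence which follows a branch.

Each node has finitely many children, and the $v_n$ are distinct. We can therefore choose $b_0,b_1,\dots$ successively so that infinitely many terms of the given subsequence descend from each $b_k$. A diagonal choice proves the claim.

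By Claims 2–4, every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $\Omega\cap B_R$. This proves iii). Together with (3.6), it also proves i).

**Claim 5.** If $\tau>0$, then the whole sequence $\{v_n\}$ follows a branch.

All walks pass through $b_0=o$. Suppose that all sufficiently late walks pass through a node $b_k$ of depth $k$. For large $n$, the $n$-th walk then continues to a child $c_n$ of $b_k$. The nondecreasing sequence $\{m_n(b_k)\}$ has a finite limit, because $m_n(b_k)\le\|x_n-x_0\|$ for large $n$.

Suppose that $\{c_n\}$ is not eventually constant. Then there are a child $c$ and arbitrarily large $n<n'$ such that $c_{n-1}=c\ne c_n$ and $c_{n'-1}\ne c=c_{n'}$. By Step 1 and Lemma 3.5 i),
$$m_{n'}(b_k)=m_{n'}(c)\ge m_n(c)>m_n(b_k)+2^{-k-1}\tau .$$
This contradicts the convergence of $\{m_n(b_k)\}$. Hence $c_n$ is eventually equal to a fixed child $b_{k+1}$, and the claim follows by induction.

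Claims 2, 3 and 5, combined with (3.6), prove ii). □

**Corollary 3.8.** *Let $\Omega\neq\emptyset$. Run Algorithm 1 under the hypotheses of Theorem 3.6, or Algorithm 2 under those of Theorem 3.7. Start with any finite $R$, and restart with $R$ doubled whenever the algorithm stops. Then there are finitely many restarts, and the last run has the convergence property stated in the relevant theorem. For every $x_0$ in a residual subset of $E$, Algorithm 1, and Algorithm 2 with $\tau=0$, converge strongly to the unique nearest solution.*

*Proof.* A run stops exactly when $\Omega\cap B_R=\emptyset$, which happens for finitely many of the radii. The set $\Omega$ is closed, because the $T_i$ and $S_i$ are continuous and the $A_i$ have closed graphs. Now apply Lemma 2.4. □

**Remark 3.9.** Let $\Omega\ne\emptyset$, let the $T_i$ be bounded and linear, and let $S_i=0$. Then (A1), (A2), (C3) and uniform continuity hold automatically. Take $R=\infty$ and $\mathcal H_n=\{C_n\}$. The tree is then a path and $|v_n|=n$, so our algorithms become Algorithms 1 and 3 of [22]. Since $\Omega$ is now convex, $\Pi=\{P_\Omega x_0\}$. Thus Theorems 3.6 and 3.7 contain [22, Theorems 3.2 and 3.4].

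### 3.3. Sharpness of the assumptions

We now drop (A1) and consider the simplest split problem,
$$\Omega=\mathrm{Zer}(A)\cap T^{-1}(\mathrm{Zer}(A_1)),$$
where $T:E\to F$, and $A$ and $A_1$ are maximal monotone on $E$ and $F$, respectively.

A *resolvent method* is any deterministic rule of the following kind. At stage $n\ge1$, it chooses $y_n\in E$ and $\lambda_n>0$ on the basis of $z_1,\dots,z_{n-1}$. It then receives $z_n=\mathrm{Res}^A_{\lambda_n}y_n$ and produces a point $x_n\in E$ on the basis of $z_1,\dots,z_n$. The rule may depend in an arbitrary way on $x_0$, $T$ and $A_1$.

We shall construct $A$ while the method is running. A *play* is a sequence $Z_1\supset Z_2\supset\cdots$ of nonempty, bounded, closed and convex subsets of $E$, where $Z_n$ is chosen after $y_n$ is known. The method is given the answer
$$z_n=\mathrm{Res}^{\partial f_n}_{\lambda_n}y_n,\qquad f_n=\max_{k\le n}\delta_k\,d(\cdot,Z_k)^2 .$$
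Here $\delta_n$ is the largest number in $(0,1]$ such that
$$\delta_n\,d(z_k,Z_n)^2\le f_k(z_k)\quad\text{for all } k<n \text{ with } y_k\notin Z_k.\tag{3.7}$$
Put $Z_\infty=\bigcap_nZ_n$. We call the play *legal* if, for each $n$, either $y_n\notin Z_n$ or $y_n\in Z_\infty$.

**Lemma 3.10.** *The numbers $\delta_n$ are well defined. For every legal play, there is a maximal monotone operator $A$ such that $\mathrm{Zer}(A)=Z_\infty$ and $z_n=\mathrm{Res}^A_{\lambda_n}y_n$ for all $n$.*

*Proof.* We have $\delta_kd(\cdot,Z_k)^2\le f_k\le d(\cdot,Z_k)^2$. Thus $\partial f_k=\{0\}$ on $Z_k$, and $z_k\in Z_k$ forces $z_k=y_k$. Consequently, $y_k\notin Z_k$ implies $f_k(z_k)>0$. So (3.7) has a largest solution in $(0,1]$.

By reflexivity, $Z_\infty\neq\emptyset$. The function $f=\sup_nf_n$ is convex and lower semicontinuous, satisfies $0\le f\le d(\cdot,Z_\infty)^2$, and vanishes exactly on $Z_\infty$. Put $A=\partial f$, so that $\mathrm{Zer}(A)=Z_\infty$.

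If $y_k\notin Z_k$, then $f(z_k)=f_k(z_k)$ by (3.7). If $y_k\in Z_\infty$, then $z_k=y_k$ and both values are zero. Since $f\ge f_k$, in either case $z_k$ minimizes $f+\|\cdot-y_k\|^2/(2\lambda_k)$. □

**Theorem 3.11.** *Let $E$ be uniformly convex and smooth, let $F$ be reflexive, and let $T:E\to F$ be continuous. The following statements are equivalent.*

i) *$T$ is weakly sequentially continuous.*

ii) *For all $x_0$ and $A_1$, there is a resolvent method which converges strongly to $x^\dagger$ for every $A$ such that $\Pi=\{x^\dagger\}$.*

iii) *For all $x_0$, $A_1$ and $\tau>0$, there is a resolvent method which, for every $A$ such that $\Omega\ne\emptyset$, converges strongly to some $q\in\Omega$ with $\|q-x_0\|\le d^*+\tau$.*

*The equivalence remains true if "strongly" is replaced by "weakly" in* ii) *and* iii).

*Proof.* Assume i). Run Algorithm 2 with restarts, taking $N=1$, $E_0=E$, $A_0=A$, $T_0$ the identity, $T_1=T$, $S_i=0$, $\mu_n=1$ and $\varepsilon_n=0$. Use the families of Proposition 3.1 ii), and fix a rule, independent of $A$, for all the choices. The operator $A$ enters only through its resolvent. After adding a dummy query whenever $i_n=1$, we have a resolvent method. Corollary 3.8 gives ii) and iii).

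Now suppose that i) fails. We show that even the weak versions of ii) and iii) fail. There exist $p_j\rightharpoonup p$, $u\in F^*$ and $c_1\in\mathbb R$ such that the continuous function $g(x)=\langle Tx,u\rangle$ satisfies
$$g(p)<c_1<g(p_j)\quad\text{for all } j\ge 1.$$
By Lemma 2.3, there is a point $e\neq0$ with $g(p+e)>c_1$ at which the norm has a Fréchet derivative $\xi$. Note that $\|\xi\|=1$ and $\langle e,\xi\rangle=\|e\|$. Let $X$ be the closed linear span of $p$, $e$ and the $p_j$. It is separable, and it is infinite dimensional because $p_j\not\to p$.

Each local maximum value of $g|_X$ is the maximum of $g$ on some member of a countable base of $X$. There are thus only countably many such values, and we can choose $c\in(g(p),c_1)$ different from all of them. The set $W=\{x\in X:g(x)>c\}$ is open in $X$, and
$$\overline W=\{x\in X:g(x)\ge c\}.$$
Let $A_1$ be the normal cone operator of $\{y\in F:\langle y,u\rangle\ge c\}$. For a legal play with sets in $X$, the operator of Lemma 3.10 gives $\Omega=Z_\infty\cap\overline W$.

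Let $s\in(0,1)$ be the least positive number with $g(p+se)\ge c$. Put $b=p+se$, and let $\Sigma$ be the segment $[p,b]$. Then $\Sigma\cap\overline W=\{b\}$.

**Claim 1.** There is a point $x_0$ such that
$$\limsup_j\|p_j-x_0\|<\beta:=\|b-x_0\|=\langle b-x_0,\xi\rangle .$$

Take $x_0=p-te$ with $t>0$. Then $\|b-x_0\|=\langle b-x_0,\xi\rangle=(t+s)\|e\|$. The sequence $\{p_j-p\}$ is bounded. By Fréchet differentiability, for large $t$ and all $j$ we have
$$\|p_j-x_0\|=t\,\Big\|e+\frac{p_j-p}{t}\Big\|\le t\|e\|+\langle p_j-p,\xi\rangle+\frac s2\|e\|.$$
Since $p_j\rightharpoonup p$, the claim follows.

After discarding finitely many $p_j$ and renumbering, we can choose $\rho<\beta$ and $\sigma>0$ such that the function
$$\Phi(x)=\|x-x_0\|+\sigma\,d(x,\Sigma)$$
satisfies $\Phi(p_j)<\rho$ for all $j$.

From now on, balls and interiors are taken in $X$. Let $V_j$ be the closed ball with center $p_j$ and radius $1/j$. For $q\in X$ and bounded $U\subset X$, put
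$$\Delta(q)=\mathrm{co}\{p,b,q\},\qquad Z(U,m)=\overline{\mathrm{co}}\Big(\Sigma\cup U\cup\bigcup_{j\ge m}V_j\Big).$$

**Claim 2.** If $y\in E\setminus\Delta(q)$, then $y\notin Z(U,m)$ whenever $U$ lies in a sufficiently small ball around $q$ and $m$ is sufficiently large.

Choose $\phi\in E^*$ and $\alpha\in\mathbb R$ with $\max_{x\in\Delta(q)}\langle x,\phi\rangle<\alpha<\langle y,\phi\rangle$. The half-space $\{x:\langle x,\phi\rangle\le\alpha\}$ contains $\Sigma$ and a ball around $q$. Since $p_j\rightharpoonup p$, it also contains $V_j$ for all large $j$. This proves the claim.

We shall use plays of the form $Z_n=Z(U_n,m_n)$, where $0=m_0<m_1<\cdots$. Each $U_n$ will be a closed ball of positive radius at most $1/n$, whose center $q_n$ lies in $W$ and satisfies $\Phi(q_n)<\rho$. We also require that
$$y_n\notin Z_n\quad\text{unless } y_n\in\Sigma.\tag{3.8}$$
Such plays are legal, since $\Sigma\subset Z_\infty$. Put
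$$G_n=\{(1-\theta)a+\theta x:\ a\in\Sigma,\ x\in\operatorname{int}U_n,\ 0<\theta\le1\},\qquad \gamma_n=\inf_{W\cap G_n}\Phi .$$
The set $G_n$ is open in $X$, lies in $Z_n$ and contains $q_n$. In particular, $\gamma_n<\rho$. The convexity of $\Sigma$ gives
$$(1-\theta)a+\theta x\in G_n\quad\text{for all } a\in\Sigma,\ x\in G_n,\ 0<\theta\le1.\tag{3.9}$$

There are two types of moves at stage $n$.

*Type I.* Choose $m_n>m_{n-1}$ and put $U_n=V_{m_n}$, so that $Z_n=Z(\emptyset,m_n)$. By Claim 2 with $q=p$, we can take $m_n$ so large that (3.8) holds.

*Type II* (for $n\ge2$). The set
$$\{x\in W\cap G_{n-1}:\ \Phi(x)<\min\{\rho,\gamma_{n-1}+1/n\}\}$$
is nonempty and open in the infinite dimensional space $X$. Choose $q_n$ in it outside $\mathrm{span}\{p,b,y_n\}$. Then $y_n\notin\Delta(q_n)$ unless $y_n\in\Sigma$. By Claim 2, we can choose a closed ball $U_n\subset G_{n-1}$ around $q_n$, of radius at most $1/n$, and $m_n>m_{n-1}$ so that (3.8) holds. By (3.9), $G_n\subset G_{n-1}$.

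Both types of moves give $Z_n\subset Z_{n-1}$.

**Claim 3.** If a play has infinitely many moves of type I, then $\Omega=\{b\}$.

Indeed, Claim 2 with $q=p$ shows that $Z_\infty=\Sigma$.

**Claim 4.** If all the moves after some stage $n_0\geq 1$ are of type II, then $\Pi$ is a singleton and $d^*\le\rho$.

For $k>n\ge n_0$, the point $q_k$ lies in $G_n$, and hence within distance $1/n$ of the compact set $\Delta(q_n)$. Thus $\{q_k\}$ is totally bounded, and a subsequence of it converges strongly to some $q\in Z_\infty\cap\overline W$. Applying Claim 2 along this subsequence, we get $Z_\infty=\Delta(q)$.

Since $\|q-x_0\|\le\Phi(q)\le\rho<\beta$, we have $q\ne b$, and so $q\notin\Sigma$. For $n\ge n_0$, the weakly compact set $\mathrm{co}(\Sigma\cup U_{n+1})$ contains $G_{n+1}$, and therefore contains $q$. By (3.9), this set is contained in $\Sigma\cup G_n$. Hence $q\in G_n$ for all $n\ge n_0$.

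Let $x\in\Omega=\Delta(q)\cap\overline W$, $x\ne q$. If $x\in\Sigma$, then $x=b$ and $\|x-x_0\|>\|q-x_0\|$. Otherwise, $x=(1-\theta)a+\theta q$ with $a\in\Sigma$ and $0<\theta<1$, so $x\in G_n$ by (3.9). As $G_n$ is open and $x\in\overline W$, we obtain
$$\Phi(x)\ge\gamma_n>\Phi(q_{n+1})-\frac1{n+1}\quad\text{for all } n\ge n_0 .$$
Thus $\Phi(x)\ge\Phi(q)$. On the other hand, $d(x,\Sigma)\le\theta\, d(q,\Sigma)<d(q,\Sigma)$. It follows again that $\|x-x_0\|>\|q-x_0\|$. Therefore $\Pi=\{q\}$, which proves the claim.

Finally, let $\tau=(\beta-\rho)/3$. Suppose that a method has the weak version of property ii) or iii) for the above $x_0$, $A_1$ and $\tau$. Make one move of type I, and then make moves of type II until
$$\langle x_n-x_0,\xi\rangle<\rho+2\tau.\tag{3.10}$$
This happens at a finite stage. Otherwise, by Lemma 3.10 and Claim 4, the sequence $\{x_n\}$ would converge weakly to a point within distance $\rho+\tau$ of $x_0$, which forces (3.10) for large $n$.

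Now make another move of type I, and repeat this pattern forever. For the resulting play, Claim 3 gives $\Omega=\{b\}$. By Lemma 3.10 we must have $x_n\rightharpoonup b$, and hence $\langle x_n-x_0,\xi\rangle\to\beta=\rho+3\tau$. But (3.10) holds infinitely often, a contradiction. □

The same device shows that the tolerance in Theorem 3.7 ii) cannot be removed.

**Proposition 3.12.** *Let $E$ be the Euclidean space $\mathbb R^3$, and let $F=\mathbb R$, $x_0=0$, $T(t_1,t_2,t_3)=t_1^2$ and $A_1y=y-1$. No resolvent method converges to a point of $\Pi$ for every $A$ with $\Omega\ne\emptyset$.*

*Proof.* Suppose that such a method exists. We play sets of the form
$$\mathrm{co}\{(1,a),(-1,b),(1,1),(-1,1)\}\times I,$$
where $a,b\in[0,1)$ and $I\subset[0,1]$ is a closed interval of positive length. At each stage we shrink $I$ so that it misses the third coordinate of $y_n$. All such plays are legal.

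If $a$ and $b$ remain fixed from some stage on, then $\Pi$ is a singleton. Its first coordinate is $1$ if $a<b$, and $-1$ if $b<a$.

Start with $a<b$, and keep these values until the first coordinate of $x_n$ exceeds $1/2$. By Lemma 3.10, this happens at a finite stage. Then raise $a$ into $(b,1)$ and wait until the first coordinate falls below $-1/2$. Then raise $b$ into $(a,1)$, and so on. The resulting play gives an operator $A$ with $\Omega\ne\emptyset$ for which $\{x_n\}$ diverges. □

## 4. Applications

### 4.1. Nonlinear split feasibility problem with multiple output sets

For $i\in\mathcal N$, let $E_i$ be smooth, strictly convex and reflexive, and let $L_i\subset E_i$ be nonempty, closed and convex. Take $A_i$ to be the normal cone operator of $L_i$, and let $S_i=0$, $\mu_n=1$ and $\varepsilon_n=0$. Then $\Omega=\bigcap_iT_i^{-1}(L_i)$, and (3.1) reduces to $z_n=P_{L_{i_n}}y_n$. Corollary 3.8 gives the following result.

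**Theorem 4.1.** *Let the $T_i$ be continuous and weakly sequentially continuous, and let $\Omega=\bigcap_iT_i^{-1}(L_i)\neq\emptyset$. For all $x_0\in E$ and $\tau>0$, Algorithm 2 with restarts converges strongly to a point $q\in\Omega$ with $\|q-x_0\|\le d^*+\tau$. For $\tau=0$, it converges strongly to the nearest solution whenever that solution is unique.*

If $E$ is finite dimensional, the theorem applies to all continuous transfer mappings. If these are also Lipschitz on $B_R$, then (3.2) holds with $D_i(x)=0$ and with $K$ a multiple of the identity.

**Remark 4.2.** The limit in Theorem 4.1 is a solution, whereas [29] guarantees only stationary points of a proximity function. The price is that the number of nodes may grow exponentially with the depth. An efficient method for the whole class should not be expected, since it contains the NP-complete partition problem $t_1^2=\dots=t_m^2=1$, $\sum_ja_jt_j=0$.

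### 4.2. Nonmonotone elliptic equations

Let $G\subset\mathbb R^m$ be a bounded open set, let $2\le s<\infty$, and let $h:\mathbb R\to\mathbb R$ be Lipschitz. Consider the problem
$$-\operatorname{div}(|\nabla u|^{s-2}\nabla u)=h(u),\qquad u\in W_0^{1,s}(G).\tag{4.1}$$
The space $E=W_0^{1,s}(G)$, normed by $\|\nabla u\|_{L^s}$, is uniformly convex and smooth. Take $N=0$ and $E_0=E$. Let $T_0$ be the identity, let $A_0=\partial(\|\cdot\|^s/s)$, and define $S_0$ by
$$\langle v,S_0u\rangle=-\int_Gh(u)v\,dx .$$
Then $\Omega$ is the set of weak solutions of (4.1).

For some constant $c$ we have $\|S_0u-S_0v\|\le c\|u-v\|_{L^2}$, and the embedding of $E$ into $L^2(G)$ is compact. Hence (A1) and (A2) hold. Condition (3.2) holds as well, with $D_0(x)$ the identity and $K$ equal to $c$ times this embedding. Corollary 3.8 now yields our last result, which requires neither monotonicity of $h$ nor uniqueness of the solution.

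**Theorem 4.3.** *Suppose that* (4.1) *has a weak solution and that* (C1)–(C3) *hold. Use restarts and the explicit families of Proposition 3.2. Then, for every $x_0\in E$, Algorithm 1 satisfies $d(x_n,\Pi)\to0$. For every $\tau>0$, Algorithm 2 converges in $W_0^{1,s}(G)$ to a weak solution $q$ of* (4.1) *with $\|q-x_0\|\le d^*+\tau$.*
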